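\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,framed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OF}{\mathcal{O}_{\F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\mathfrak{s}}

\title{The Optimal Load for PAC Learning from the Crowd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In crowdsourced PAC learning, an $\alpha$ fraction of the labelers are perfect, the others follow arbitrary functions, and the learner may put a few \emph{golden queries} to an expert. Known algorithms keep the number of golden queries independent of the accuracy $\epsilon$ by asking each labeler about $1/\alpha$ questions. We determine how many questions per labeler are really needed.

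With $r$ questions per labeler, a bounded number of golden queries suffices for all classes if and only if $\alpha>\alpha_r$, for an explicit sequence $\alpha_1=\frac12,\ \alpha_2=\frac19,\dots$ in which $\alpha_r=1/(r+1)^2$ for even $r$. The optimal load is therefore $1/\sqrt\alpha$, up to an additive $1$, and an efficient algorithm attains it. Below the threshold we find the optimal number of golden queries up to universal constants. In particular, two questions per labeler make this number independent of the VC dimension, however small $\alpha$ is. Finally, we show that a small load has a price in total labels that is exponential in $1/(\alpha r)$, so that the optimal load at fully polynomial cost is $\Theta(1/(\alpha\log(1/\alpha)))$.
\end{abstract}

\section{Introduction}

A learner who buys labels from a crowd spends three resources. It pays for the labels. It needs the attention of individual workers, who seldom stay for more than a few questions. And when most workers are unreliable, it needs an expert to settle some of their disputes. The largest number of questions put to one worker is the \emph{load}, and the questions put to the expert are \emph{golden queries}.

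\citet{ABHM} introduced a PAC model that accounts for all three. An $\alpha$ fraction of the labelers agree with the target, and each of the others follows an arbitrary function. They showed that a class with an efficient consistency oracle remains efficiently learnable, with $O(1/\alpha)$ golden queries regardless of the class and of the accuracy. When $\alpha>\frac12$, load $1$ is enough. In general their algorithm screens every worker with $O(1/\alpha)$ test questions. One of the questions with which their paper opens is how much load a labeler can be given, and this leaves a basic gap in the answer. An honest majority is the right condition when each worker answers one question. \emph{What is the right condition when each worker answers $r$ questions, and what can be learned when it fails?}

We answer the first question exactly and the second up to constants. Screening turns out to be quadratically suboptimal. If one percent of the crowd is perfect, then ten questions per worker suffice and nine do not. The saving has the same source as the one in quantum search, although our algorithms are classical: we weight the labelers by the output probabilities of Grover's algorithm.

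\subsection{Overview of Results}

For $r\ge1$ let
\begin{equation}\label{eq:threshold}
\alpha_r=\frac1{c_r(r+1)^2},\qquad
c_r=\begin{cases}1& r\text{ even},\\ \cos^2\frac{\pi}{2r+2}& r\text{ odd}.\end{cases}
\end{equation}
The sequence begins $\frac12,\frac19,\frac1{8+4\sqrt2},\frac1{25}$, and always $(r+1)^{-2}\le\alpha_r\le r^{-2}$.

\medskip
\noindent\textbf{Theorems~\ref{thm:above} and~\ref{thm:dichotomy} (Informal)}
\emph{If $\alpha>\alpha_r$, every class with an efficient consistency oracle can be learned efficiently with load $r$ and a number of golden queries that depends only on $r$ and $\alpha$. If $\alpha\le\alpha_r$, then even intervals on a line need $\Omega(1/\epsilon)$ golden queries at load $r$, however many labelers are hired.}
\medskip

For fixed $\alpha$, the algorithm keeps the constant cost per labeled example of \citet{ABHM}. For $r\ge 2$ we also identify the classes to which the lower bound applies. They are exactly those of infinite star number.

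Below the threshold the crowd is still useful. Let $L=\log_2(1/\alpha)$ and
\begin{equation}\label{eq:kappa}
\kappa(r,\alpha)=\begin{cases} r\,\alpha^{-1/\lfloor r/2\rfloor}& 2\le r\le L,\\[2pt] L/\log_2(2r/L)& r>L.\end{cases}
\end{equation}

\noindent\textbf{Theorem~\ref{thm:below} (Informal)}
\emph{Let $r\ge2$, $\alpha\le\alpha_r$ and $\epsilon\le\alpha/10$. In the worst case over classes of VC dimension $d$, the optimal number of golden queries at load $r$ is $\Theta(\min\{d,\kappa(r,\alpha)\}/\epsilon)$.}
\medskip

At load $1$, a crowd without an honest majority can be worthless. At load $2$, it already replaces the dimension by $1/\alpha$. Together, the two results describe every load from $2$ up to the point where the dependence on $\epsilon$ disappears.

Our last result concerns the third resource, the total number of labels.

\medskip
\noindent\textbf{Theorems~\ref{thm:cost-upper} and~\ref{thm:cost-lower} (Informal)}
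\emph{At any load $r\ge16/\sqrt\alpha$, one can learn with the optimal $O(1/\alpha)$ golden queries and, up to a logarithmic factor, $\mathrm{poly}(1/\alpha)\,2^{O(1/(\alpha r))}$ labels per example. The exponential dependence on $1/(\alpha r)$ is necessary. In particular, the optimal load for learners with $\mathrm{poly}(1/\alpha)$ golden queries and fully polynomial cost is $\Theta\big(\frac1{\alpha\log(1/\alpha)}\big)$.}

\subsection{Related Work}

The closest work is that of \citet{ABHM}. We use their model, and we reuse their boosting and filtering scheme in Appendix~\ref{app:boost}. \citet{HR} study workers with random classification noise. \citet{ZS} extend the screening approach to a minority of workers with Massart noise. We know of no earlier lower bound on the load in the model of \citet{ABHM}, and of no algorithm with load $o(1/\alpha)$ whose number of golden queries is independent of $\epsilon$.

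\citet{SVC} and \citet{CSV} study learning from mostly untrusted data with a little verified data. In this framework, \citet{MV} consider workers who each report on $r$ random variables. They show that approximate recovery is possible when more than a $2^{-r}$ fraction of the workers are perfect, with a number of verified values that depends on $\epsilon$, and that otherwise the reports can be uninformative. Their adversaries may tailor each answer to the whole tuple. Ours are fixed functions, as in \citet{ABHM}. This difference is why load $2$ helps here for every $\alpha$. It is also essential for the quadratic saving (Remark~\ref{rem:memory}).

Our proofs draw on several known ideas. Pairwise correlations are a standard tool in crowdsourcing \citep{GKM}, and we use them as the kernel of a Perceptron \citep{Nov}. Alternating a mistake-bounded learner with a small specifying set goes back to \citet{Heg}, and \citet{HY} relate such sets to the star number. Our leave-one-out averaging resembles the inference dimension of \citet{KLMZ}. Our main polynomials are the output probabilities of the algorithm of \citet{Gro}, which have low degree by the principle of \citet{BBCMW}. \citet{Kot} combines halving with Grover search to identify a single quantum oracle. Our lower bounds match moments at Chebyshev nodes, in the tradition of \citet{WY}. Lemma~\ref{lem:hide}(c) is a relative of the bounds of \citet{PYY} on atoms of $r$-wise independent distributions.

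\section{Model and Notations}

Let $\F$ be a class of functions $\X\to\{\pm1\}$ of finite VC dimension $d\ge1$, let $f^*\in\F$ be the target, and let $D$ be a discrete distribution on $\X$. The error of $h$ is $\Pr_{x\sim D}[h(x)\ne f^*(x)]$. A \emph{labeler} is a function $g:\X\to\{\pm1\}$. It is \emph{perfect} if it equals $f^*$ on the support of $D$. A \emph{crowd} is a distribution $P$ over labelers under which perfect labelers have probability at least a known $\alpha>0$. Unless stated otherwise, $\E$ is over $g\sim P$. Logarithms are base $2$, and $L=\log(1/\alpha)$.

The learner draws unlabeled points from $D$ and independent labelers from $P$. It may ask any drawn labeler about any drawn point, adaptively and in any order. It has \emph{load} $r$ if no labeler is asked more than $r$ questions. A \emph{golden query} returns $f^*(x)$ for a drawn point $x$. We write $\Gamma_\F(r,\alpha,\epsilon)$ for the least number of golden queries with which a learner of load $r$ achieves error at most $\epsilon$ with probability at least $2/3$, for all $D$, $f^*$ and $P$. Our algorithms may call a consistency oracle $\OF$, which returns a member of $\F$ that fits a given labeled set or reports that there is none.

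We set $m_{\epsilon,\delta}=\lceil C\epsilon^{-1}(d\log(2/\epsilon)+\log(2/\delta))\rceil$ for a large constant $C$, and use the following \emph{VC bound} \citep{BEHW}. For a family of sets of VC dimension at most $d$, with probability $1-\delta$ over $m_{\epsilon,\delta}$ independent samples, every set in the family that contains at most an $\epsilon/2$ fraction of the samples has probability at most $\epsilon$.

A \emph{star} of size $n$ consists of distinct points $x_1,\dots,x_n$, labels $y_1,\dots,y_n$ and functions $f_1,\dots,f_n\in\F$ such that $f_i(x_j)\ne y_j$ exactly when $i=j$. Let $\st$ be the supremum of the sizes of stars. It is within $1$ of the star number of \citet{HY}. Intervals on a line and halfspaces in the plane have $\st=\infty$.

\section{A Baseline Algorithm and a Road-map}\label{sec:roadmap}

The baseline is screening. Whenever the surviving labelers are noticeably split on a point, it asks a golden query there and adds the point to a test that every future labeler must pass. A test question is only guaranteed to remove about an $\alpha$ fraction of the crowd, so the test can grow to about $1/\alpha$ questions.

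Screening gives each labeler weight $0$ or $1$, and computes this weight exactly. We need neither property. A weight can be any nonnegative function, and since we only use averages over the crowd, an unbiased estimate of it is enough.

A \emph{statistic} is a real function $\Phi(g)$ of a labeler's values on drawn points. It is \emph{$(\ell,B)$-samplable} if a known randomized procedure asks $g$ at most $\ell$ questions and returns a number in $[-B,B]$ with mean $\Phi(g)$. We use two closure rules.
\begin{itemize}
\item The product of an $(\ell,B)$-samplable and an $(\ell',B')$-samplable statistic is $(\ell+\ell',BB')$-samplable. Run both procedures independently on the same labeler.
\item If each $\Phi_j$ is $(\ell,B_j)$-samplable, then $\sum_j\lambda_j\Phi_j$ is $(\ell,\sum_j|\lambda_j|B_j)$-samplable. Pick $j$ with probability proportional to $|\lambda_j|B_j$ and rescale.
\end{itemize}
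By Hoeffding's inequality, $\E\Phi$ can then be estimated within $\tau$, with probability $1-\delta$, from $O(B^2\tau^{-2}\log(2/\delta))$ fresh labelers at load $\ell$. An algorithm that needs at most $J$ estimates gives each of them failure probability $\delta/J$. We analyze it on the event that all estimates are accurate, and we stop it if it is about to exceed a stated resource bound.

The perfect labelers enter our upper bounds through one inequality:
\begin{equation}\label{eq:basic}
\E\Phi\ \ge\ \alpha\,\Phi(f^*)\qquad\text{for every statistic }\Phi\ge0 .
\end{equation}
A \emph{weight} is a statistic $W\ge0$ with $W(f^*)=1$ and $\E W\le1$. Every weight has $\E W\ge\alpha$.

Section~\ref{sec:certify} uses \eqref{eq:basic} twice. The first use bounds how often a proposed labeling has to be corrected. The second shows that a few golden queries either refute a labeling or prove it correct on the entire sample. Section~\ref{sec:lower} builds matching hard crowds from the same polynomials, and Section~\ref{sec:below} treats $\alpha\le\alpha_r$.

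\section{A Certification Algorithm}\label{sec:certify}

Our basic algorithm labels \emph{every} point of a given finite set $U$ correctly, with a number of golden queries that does not depend on $U$. It has three ingredients.

\paragraph{Block Perceptron:}
Fix an integer $M\ge2$. The state consists of a weight $W$ and a sum $V(g)=\sum_t f^*(x_t)g(x_t)$ with fewer than $M$ terms, whose labels are known. Initially $W=1$ and $V=0$. The \emph{score} of $x$ is
\[ s(x)=\E[W(g)V(g)g(x)], \]
and $x$ is \emph{weak} if $f^*(x)s(x)\le\alpha/2$. The operation $\textsc{Update}(x)$ adds the term $f^*(x)g(x)$ to $V$. If $V$ now has $M$ terms, the operation \emph{completes a block}: it sets $W\leftarrow W\cdot(V/M)^2$ and then $V\leftarrow0$.

\begin{lemma}\label{lem:perceptron}
Suppose that all updates are on weak points. Then completing a block produces a weight $W'$ with $\E W'\le(2/M)\E W$. If $W$ is $(\ell,B)$-samplable, then $W'$ is $(\ell+2,B)$-samplable and $WVg(x)$ is $(\ell+2,MB)$-samplable. If $M>2/\alpha$, no block is ever completed.
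\end{lemma}
\begin{proof}
An update increases $\E[WV^2]$ by $2f^*(x)s(x)+\E W\le\alpha+\E W\le2\E W$. After $M$ updates we have $\E[WV^2]\le2M\,\E W$ and $V(f^*)=M$, which gives the first claim. The second follows from the closure rules. The third holds because $\E W'\ge\alpha$.
\end{proof}

\paragraph{Probes:}
A \emph{probe} consists of an integer $T\ge2$ and polynomials $a,b$ that are nonnegative on $[0,1]$ and satisfy
\begin{equation}\label{eq:probe}
p\,a(p)+(1-p)\,b(p)\le1\qquad(0\le p\le1).
\end{equation}
Its \emph{gain} is $\gamma=a(1/T)$. Given a labeling $h$ of $U$, let $z_x(g)=\one[g(x)\ne h(x)]$. For $x\in U$ and a multiset $S$ of $T-1$ points of $U$, define the nonnegative statistic
\[
Q_{S,x}=z_x\,a(p)+(1-z_x)\,b(p),\qquad\text{where }p=\frac1T\Big(z_x+\sum_{x'\in S}z_{x'}\Big).
\]
It has two properties. For every multiset $S'$ of $T$ points and every labeler, \eqref{eq:probe} gives
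\begin{equation}\label{eq:average}
\frac1T\sum_{x\in S'}Q_{S'-x,\,x}\le1 .
\end{equation}
On the other hand,
\begin{equation}\label{eq:gain}
Q_{S,x}(f^*)=\gamma\qquad\text{if $h$ is right on $S$ and wrong at $x$.}
\end{equation}

We build probes of large gain from the Chebyshev polynomials $\mathsf T_n$. Let $C_n(u)=(1-\mathsf T_n(1-2u))/2$, so that $C_n(\sin^2\theta)=\sin^2(n\theta)$. This polynomial has degree $n$, vanishes at $0$ and maps $[0,1]$ into $[0,1]$. The coefficients of $\mathsf T_n(1-2u)$ alternate in sign, so the absolute values of the coefficients of $C_n$ sum to at most $\mathsf T_n(3)\le6^n$. Moreover,
\[\frac{\sin^2(n\theta)}{\sin^2\theta}=\sum_{j,k=1}^n\cos(2(j-k)\theta)\ge n^2-2\sin^2\theta\sum_{j,k=1}^n(j-k)^2 .\]
The last sum is at most $n^4/6$. Hence
\begin{equation}\label{eq:fejer}
C_n(u)/u\ge n^2(1-n^2u/3)\quad\text{on }[0,1],\text{ with equality at }u=0.
\end{equation}

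\begin{lemma}\label{lem:probes}
The following are probes.
\begin{enumerate}
\item \emph{The exact probe of order $r$.} Let $A(p)=C_{r+1}(c_rp)$, $a=A/p$ and $b=(1-A)/(1-p)$, with any $T\ge2$. Then \eqref{eq:probe} is an equality, $a(0)=1/\alpha_r$, and $\gamma\ge\frac1{\alpha_r}\big(1-\frac1{3\alpha_rT}\big)$. The statistic $Q_{S,x}$ is $(r,B)$-samplable for some $B$ that depends only on $r$.
\item \emph{The $(t,\ell)$-probe,} for positive integers $t$ and $\ell$. Let $u=1-(1-p)^t$, $a=t(1-u)C_\ell(u)/u$, $b=0$ and $T=4t\ell^2$. Then $\gamma>t\ell^2/2$, and $Q_{S,x}$ is $(t\ell+1,\,t6^\ell)$-samplable.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first probe, $c_r=\sin^2\theta$ with $\theta=\pi/2$ for even $r$ and $\theta=r\pi/(2r+2)$ for odd $r$. In both cases $A(1)=1$. So $a$ and $b$ are polynomials of degree $r$, nonnegative on $[0,1]$, and \eqref{eq:probe} is an equality. The claims on $a(0)$ and $\gamma$ follow from \eqref{eq:fejer}. Both $a$ and $b$ have the leading coefficient of $A$, so $a-b$ has degree at most $r-1$. The statistic $p$ is $(1,1)$-samplable, by asking about a random one of the $T$ points. Hence $Q_{S,x}=b(p)+z_x\cdot(a-b)(p)$ is samplable with $r$ questions.

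For the second probe, $u\ge tp(1-p)^{t-1}\ge tp(1-u)$, so $p\,a(p)\le C_\ell(u)\le1$. At $p=1/T$ we have $u\le1/(4\ell^2)$, and \eqref{eq:fejer} gives $\gamma\ge\frac34\cdot\frac{11}{12}t\ell^2$. Both $u$ and $1-u$ are $(t,1)$-samplable, using the OR of $t$ independent samples of $p$. Since $C_\ell(u)/u$ has degree $\ell-1$, the closure rules finish the proof.
\end{proof}

For $r=2$ the exact probe is simply $Q_{S,x}=(1+2z_x-4p)^2$. For even $r$, the number $Q_{S,x}/T$ is the probability that $r/2$ Grover iterations output $x$ when they search $S+x$ for a disagreement between $g$ and $h$.

\paragraph{Test Sets:}
By \eqref{eq:average}, among any $T$ points there is one whose statistic is small relative to the other $T-1$. We need a single set $S$ that works for all points of $U$ at once. Local search finds it, because the statistics $Q_{S,x}$ come from a potential.

\begin{lemma}\label{lem:test}
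Given a labeling $h$ of $U$, a weight $W$, a probe and $\tau\in(0,1]$, one can find, without golden queries, a multiset $S$ of $T-1$ points of $U$ such that
\[\E[WQ_{S,x}]\le\E W+\tau\qquad\text{for all }x\in U.\]
This takes $O((|U|+T)T^2/\tau)$ estimates of quantities $e(S,x)=\E[W(Q_{S,x}-1)]$, each within $\tau/8$.
\end{lemma}
\begin{proof}
Start from any $S$, and estimate $e(S,x)$ for all $x\in U$. If no estimate exceeds $3\tau/4$, return $S$. Otherwise we have found an $x$ with $e(S,x)>5\tau/8$. Let $S'=S+x$, estimate $e(S'-x',x')$ for all $x'\in S'$, and let $x'$ have the smallest estimate. By \eqref{eq:average} one of the true values is at most $0$, so $e(S'-x',x')\le\tau/4$. Replace $S$ by $S'-x'$ and repeat.

It remains to bound the number of swaps. For $0\le K<T$ let $u_K=a((K+1)/T)$ and $v_K=b(K/T)$. By \eqref{eq:probe} these lie in $[0,T]$. Define $G(0)=0$ and $G(K+1)=G(K)+u_K-v_K$, and write $K_S=\sum_{x\in S}z_x$. Checking the cases $z_x=0$ and $z_x=1$ shows that
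\[Q_{S,x}=G(K_{S+x})-\big(G(K_S)-v_{K_S}\big).\]
Let $\Psi(S)=\E[W\,(G(K_S)-v_{K_S})]$, so that $|\Psi(S)|\le T^2$. The first term in the display depends only on $S+x$. Therefore
\[\Psi(S'-x')-\Psi(S)=e(S,x)-e(S'-x',x')\ge3\tau/8,\]
and there are $O(T^2/\tau)$ swaps.
\end{proof}

We can now state the algorithm.

\begin{framed}
\noindent\textbf{Algorithm 1:} $\textsc{Certify}(U)$

\noindent Start with $W=1$ and $V=0$, and repeat the following round.
\begin{enumerate}
\item For each $x\in U$, compute an estimate $\hat s(x)$ within $\alpha/8$ of $s(x)$. Let $h(x)$ be its sign, breaking ties arbitrarily.
\item If some $x$ has $|\hat s(x)|\le\alpha/4$, ask a golden query at $x$, call $\textsc{Update}(x)$ and start a new round.
\item Find $S$ by Lemma~\ref{lem:test} and ask golden queries on $S$. If $h$ is wrong at some $x\in S$, call $\textsc{Update}(x)$ and start a new round.
\item Return $h$.
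\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:certify}
Algorithm 1 updates only on weak points, and each round uses fewer than $T$ golden queries. If $\alpha\gamma>\E W+\tau$ in the round in which it returns, then $h(x)=f^*(x)$ and $f^*(x)s(x)\ge\alpha/8$ for all $x\in U$.
\end{lemma}
\begin{proof}
An updated point has $f^*(x)\hat s(x)\le\alpha/4$, so it is weak. At Step 4, $h$ is right on $S$. If it were wrong at some $x\in U$, then \eqref{eq:basic} and \eqref{eq:gain} would give $\E[WQ_{S,x}]\ge\alpha\gamma>\E W+\tau$, contrary to Lemma~\ref{lem:test}. The bound on the score holds because Step 2 found no point.
\end{proof}

\begin{theorem}[$\alpha>\alpha_r$]\label{thm:above}
Let $r\ge2$ and $\alpha>\alpha_r$. Each of the following can be done with probability $1-\delta$, load $r$ and $O(r^2/(\alpha-\alpha_r))$ golden queries, in polynomial time for fixed $r$ and $\alpha$.
\begin{enumerate}
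\item Label any $n$ drawn points correctly, using $O_{r,\alpha}(n\log(2n/\delta))$ crowd labels.
\item Output a classifier of error at most $\epsilon$, using three calls to $\OF$ and
\[O_{r,\alpha}\Big(m_{\epsilon,\delta}+\big(m_{\sqrt\epsilon,\delta}+\tfrac1\epsilon\log\tfrac2\delta\big)\log\tfrac{m_{\epsilon,\delta}}\delta\Big)\]
crowd labels. This is $O_{r,\alpha}(m_{\epsilon,\delta})$ when $\delta$ is fixed and $\sqrt\epsilon\log m_{\epsilon,\delta}=O(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eta=(\alpha-\alpha_r)/\alpha_r$. Run Algorithm 1 with $M=\lfloor2/\alpha\rfloor+1$, the exact probe of order $r$,
\[T=\Big\lceil\frac{\alpha}{\alpha_r(\alpha-\alpha_r)}\Big\rceil\qquad\text{and}\qquad\tau=\min\{1,\eta/2\}.\]
By Lemma~\ref{lem:perceptron} no block is completed. So $W=1$ throughout, there are at most $M$ rounds, and scores are estimated at load $2$. By Lemma~\ref{lem:probes}, Step 3 has load $r$ and
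\[\alpha\gamma\ge\frac\alpha{\alpha_r}-\frac{\alpha-\alpha_r}{3\alpha_r}=1+\frac{2\eta}3>\E W+\tau .\]
By Lemma~\ref{lem:certify} the output is correct. There are at most $MT=O(r^2/(\alpha-\alpha_r))$ golden queries and $O_{r,\alpha}(n)$ estimates. This proves the first part. The second part calls this procedure four times inside the boosting scheme of \citet{ABHM}, and is proved in Appendix~\ref{app:boost}.
\end{proof}

\subsection{Reducing the Cost at Larger Loads}

We now track the dependence on $\alpha$. Two changes make it better. Short blocks let the test sets shrink geometrically, and the $(t,\ell)$-probe turns spare load into a smaller sampling range.

\begin{theorem}\label{thm:cost-upper}
Let $r\ge16/\sqrt\alpha$. With probability $1-\delta$, any $n$ drawn points can be labeled correctly with load $r$, $O(1/\alpha)$ golden queries, and
\[n\log(2n/\delta)\cdot\mathrm{poly}(1/\alpha)\cdot2^{O(1/(\alpha r))}\]
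crowd labels and arithmetic operations. With $n=m_{\epsilon,\delta}$, one call to $\OF$ then gives error at most $\epsilon$ with probability $1-2\delta$.
\end{theorem}
\begin{proof}
Run Algorithm 1 with $M=4$ and $\tau=\alpha$. After $j$ completed blocks, $W$ is $(2j,1)$-samplable and $\alpha\le\E W\le2^{-j}$. In particular $j\le L$. At this stage put $H=2^{-j}/\alpha\in[1,1/\alpha]$, and use the $(t,\ell)$-probe with
\[\ell=\lceil16H/r\rceil,\qquad t=\lceil4H/\ell^2\rceil .\]
Since $16H/r\le H\sqrt\alpha\le\sqrt H$, we have $\ell\le2\sqrt H$, and so $4H\le t\ell^2\le8H$. Thus $\alpha\gamma>2\alpha H=2\cdot2^{-j}\ge\E W+\tau$, and the output is correct by Lemma~\ref{lem:certify}.

We have $t\ell\le8H/\ell\le r/2$ and $2L+2\le8/\sqrt\alpha\le r/2$, so the load is at most $r$. There are at most four rounds for each $j$, and each uses fewer than $T\le32\cdot2^{-j}/\alpha$ golden queries. These sum to $O(1/\alpha)$. Finally, there are $n\cdot\mathrm{poly}(1/\alpha)$ estimates, each to accuracy $\alpha/8$, of statistics with sampling range $O(t6^\ell)=O(6^{16/(\alpha r)}/\alpha)$.
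\end{proof}

The order $1/\alpha$ cannot be improved at any load when $\st=\infty$ and $\epsilon<\alpha$. Take $D$ uniform on a star of size $\lfloor1/\alpha\rfloor$ and $P$ uniform on its functions. The crowd is then the same for every target $f_i$, and the learner has to find $x_i$ by golden queries.

\section{Matching Lower Bounds}\label{sec:lower}

Let $D$ be uniform on a star of size $n=\lceil1/\epsilon\rceil-1$. Since $1/n>\epsilon$, a successful learner must identify which $f_i$ is the target. We encode a labeler by the string $z\in\{0,1\}^n$ that marks its disagreements with $y_1,\dots,y_n$. Thus $f_i$ is the $i$th unit vector.

\paragraph{The Hard Crowds:}
Fix an integer $\ell\ge1$ and a scale $\sigma\in(0,1]$. For $j=0,\dots,\ell$ let
\[p_j=\frac1{c_\ell}\sin^2\frac{j\pi}{2\ell+2},\qquad q_j=\sigma p_j,\qquad w_j=\prod_{k\ne j}|p_j-p_k|^{-1}.\]
Then $0=p_0<\dots<p_\ell\le1$, and $p_\ell=1$ only for odd $\ell$. Let $\mu$ be the distribution on $\{0,\dots,\ell\}$ with $\mu_j$ proportional to $w_j/(1-q_j)$ for even $j$ and to $w_j/q_j$ for odd $j$.

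A labeler from the reference distribution $P_0$ draws $j\sim\mu$ and then sets each bit to $1$ independently with probability $q_j$. A labeler from $P_i$ does the same, except that it sets $z_i=\one[j\text{ even}]$. Under $P_i$, a labeler with $j=0$ is exactly $f_i$. Write $e_j=\mu_j(\one[j\text{ even}]-q_j)$.

\begin{lemma}\label{lem:crowd}
We have $\sum_je_j\varphi(q_j)=0$ for every polynomial $\varphi$ of degree less than $\ell$. Moreover, $\mu_0\ge\sigma\alpha_\ell$.
\end{lemma}
\begin{proof}
The numbers $e_j$ are proportional to $(-1)^jw_j$. So the sum is a multiple of the divided difference of order $\ell$ of $\varphi$, which is zero.

For the second claim, first let $\sigma=1$, and take $A,a,b$ from the exact probe of order $\ell$. Then $A(p_j)=\sin^2(j\pi/2)$. Hence $a(p_j)=0$ for even $j>0$, and $b(p_j)=0$ for odd $j$ with $p_j<1$. If $p_\ell=1$, then $c_\ell<1$, so $1$ is an interior maximum of $A$ on $[0,1/c_\ell]$ and $b(1)=A'(1)=0$ as well. Applying the first claim to $\varphi=a-b$ gives
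\[\mu_0\,a(0)=\sum_{j\text{ even}}\mu_ja(p_j)+\sum_{j\text{ odd}}\mu_jb(p_j)=\sum_j\mu_j\big(p_ja(p_j)+(1-p_j)b(p_j)\big)=1 .\]
So $\mu_0=\alpha_\ell$. Passing to $\sigma<1$ leaves the unnormalized mass of $j=0$ unchanged, and multiplies every other unnormalized mass by at most $1/\sigma$.
\end{proof}

\begin{lemma}\label{lem:indist}
Let $\Delta=\sum_{m=\ell}^{r-1}\binom{r-1}m(2\sigma)^m$. Suppose that $i$ is uniform in $[n]$, the target is $f_i$ and the crowd is $P_i$. A learner with load $r$, at most $\Gamma$ golden queries and at most $N$ labelers identifies $i$ with probability at most $(1+\Gamma+2rN\Delta)/n$. If $\ell=r$, the bound is $(1+\Gamma)/n$, with no restriction on the number of labelers.
\end{lemma}
\begin{proof}
Fix $r$ distinct points and a pattern of answers on them. If $x_i$ is not among the points, the pattern has the same probability under $P_i$ and $P_0$. Otherwise, if it has $k$ ones on the other $r-1$ points, the two probabilities differ in absolute value by
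\[\Delta_k=\Big|\sum_je_jq_j^k(1-q_j)^{r-1-k}\Big|.\]
The moment $\sum_je_jq_j^m$ is zero for $m<\ell$, and has absolute value at most $\sigma^m$ in general. Expanding in monomials gives
\[\sum_k\binom{r-1}k\Delta_k\le\sum_{m=\ell}^{r-1}\sigma^m\sum_k\binom{r-1}k\binom{r-1-k}{m-k}=\Delta .\]

Consider a reference experiment in which the crowd is $P_0$ and each golden query at $x_j$ returns $y_j$. We may assume that the learner draws exactly $N$ labelers and asks each about exactly $r$ distinct points. If necessary, we pad at the end with dummy coordinates that behave like the coordinates other than $i$. For a transcript of the reference experiment, let $\rho_{i,t}$ be the ratio between the probabilities of labeler $t$'s answers under $P_i$ and under $P_0$. The likelihood ratio of the transcript is $\prod_t\rho_{i,t}$ if $x_i$ received no golden query, and $0$ otherwise. Since $(1-\prod_t\rho_{i,t})_+\le\sum_t|1-\rho_{i,t}|$, the total variation distance between experiment $i$ and the reference experiment is at most
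\[\Pr\nolimits_0[x_i\text{ receives a golden query}]+\sum_t\E_0|1-\rho_{i,t}| .\]

Sum this over $i$. The first terms add up to at most $\Gamma$. For the second terms, fix $t$ and condition on the learner's coins, the unlabeled points and all other labelers. Labeler $t$ is then examined by a decision tree of depth $r$, which has one leaf for each answer string. Summing over the leaves and over the $r$ points on each path gives $\sum_i\E_0|1-\rho_{i,t}|\le2r\sum_k\binom{r-1}k\Delta_k\le2r\Delta$. Finally, $\sum_i\Pr_0[\text{the output is }i]\le1$. When $\ell=r$, all $\rho_{i,t}$ equal $1$, so $N$ plays no role.
\end{proof}

\begin{theorem}[The exact threshold]\label{thm:dichotomy}
Let $r\ge1$ and $\alpha\in(0,1]$.
\begin{enumerate}
\item If $\alpha>\alpha_r$, then $\Gamma_\F(r,\alpha,\epsilon)$ is bounded independently of $\epsilon$ and $\F$.
\item If $\alpha\le\alpha_r$ and $\st=\infty$, then $\Gamma_\F(r,\alpha,\epsilon)=\Theta(1/\epsilon)$ as $\epsilon\to0$.
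\item If $\st<\infty$ and $r\ge2$, then $\Gamma_\F(r,\alpha,\epsilon)=O((\st+1)/\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from majority voting for $r=1$, and from Theorem~\ref{thm:above} for $r\ge2$.

For the second part take $\ell=r$ and $\sigma=1$. By Lemma~\ref{lem:crowd}, at least an $\alpha_r\ge\alpha$ fraction of $P_i$ is perfect. Lemma~\ref{lem:indist} gives $\Gamma\ge2n/3-1$. Conversely, $O(d/\epsilon)$ golden queries suffice without any crowd \citep{Han}.

For the third part run Algorithm 1 on $m_{\epsilon,1/10}$ random points with $M=\lfloor2/\alpha\rfloor+1$, but choose $S$ differently. Start from the set $S=U$. Delete a point $x$ whenever no $f\in\F$ agrees with $h$ on $S-x$ and disagrees with it at $x$. Throughout, every $f\in\F$ that agrees with $h$ on $S$ agrees with it on $U$, so the algorithm returns correct labels, which we pass to $\OF$. When no deletion is possible, $S$ is a star, so $|S|\le\st$. There are at most $M$ rounds, and the load is $2$.
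\end{proof}

With a smaller scale $\sigma$, the same crowds show that the exponential factor in Theorem~\ref{thm:cost-upper} is needed.

\begin{theorem}\label{thm:cost-lower}
Let $\st=\infty$, $\epsilon\le1/13$ and $1/\sqrt\alpha\le r\le1/(50\alpha)$. A learner with load $r$ and at most $1/(8\epsilon)$ golden queries that achieves error $\epsilon$ with probability $2/3$ must draw $\Omega\big(2^{1/(25\alpha r)}/(r\epsilon)\big)$ labelers in the worst case.
\end{theorem}
\begin{proof}
Let $\ell\ge2$ be the largest even integer that is at most $1/(25\alpha r)$. Then $\ell\le r$, so $\sigma=\ell/(4er)$ is less than $1$. By Lemma~\ref{lem:crowd},
\[\mu_0\ge\frac{\ell}{4er(\ell+1)^2}\ge\frac1{9er\ell}\ge\alpha .\]
Also $\Delta\le\sum_{m\ge\ell}(2er\sigma/m)^m\le2^{1-\ell}$. Since $n\ge12$ and $\Gamma\le n/4$, Lemma~\ref{lem:indist} gives $N\ge n2^\ell/(12r)$.
\end{proof}

Suppose that a learner for such a class uses at most $\alpha^{-C}$ golden queries and $(\alpha\epsilon)^{-C}$ crowd labels, for a constant $C$ and small $\alpha$. Taking $\epsilon=\alpha^C/13$ in Theorem~\ref{thm:cost-lower} shows that its load is $\Omega(1/(\alpha\log(1/\alpha)))$. (A load below $1/\sqrt\alpha$ is excluded by applying the theorem with $r=\lceil1/\sqrt\alpha\rceil$.) Theorem~\ref{thm:cost-upper} attains this load at polynomial cost.

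\begin{remark}\label{rem:memory}\normalfont
The quadratic saving relies on labelers being functions. Suppose that bad labelers could count their questions. For the target $f_i$, take $r+1$ equally likely types. One type is perfect. Type $t\in[r]$ answers $1$ to its $t$th distinct question, unless that question is $x_i$, and answers $0$ otherwise. Under any strategy of depth $r$, the answers are uniform over the $r+1$ strings with at most one $1$, whatever $i$ is. So against such labelers a bounded number of golden queries requires $\alpha>1/(r+1)$, and the load of screening has the optimal order.
\end{remark}

\section{Below the Threshold}\label{sec:below}

When $\alpha\le\alpha_r$, a labeling can no longer be certified, and we check it on random points instead. Each mistake found in this way costs about $1/\epsilon$ golden queries. The quantity $\kappa=\kappa(r,\alpha)$ of \eqref{eq:kappa} is the number of such mistakes that we have to pay for. For $r\ge2$ and $\alpha\le\alpha_r$ we have $L>3$ and $r\le2^{L/2}$, and hence $\kappa\ge2$.

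\begin{theorem}[$\alpha\le\alpha_r$]\label{thm:below}
Let $r\ge2$, $\alpha\le\alpha_r$ and $\epsilon\le\alpha/10$. With universal constants,
\[\sup_{\F\text{ of VC dimension }d}\Gamma_\F(r,\alpha,\epsilon)=\Theta\Big(\frac{\min\{d,\kappa(r,\alpha)\}}\epsilon\Big).\]
Given $\OF$, the learner with $O(\kappa/\epsilon)$ golden queries runs in polynomial time for fixed $r$ and $\alpha$.
\end{theorem}

\begin{proof}[\textbf{Proof of the upper bound}]
The bound $O(d/\epsilon)$ needs no crowd \citep{Han}, so we prove $O(\kappa/\epsilon)$. Draw a multiset $U$ of $m_{\epsilon,1/20}$ points. Run Algorithm 1 with Step 4 replaced by \emph{spot checks}: golden queries at uniformly random points of $U$, continued until one reveals a mistake $x$ of $h$. The algorithm then changes its state as described below and starts a new round. We first show that at most $k=O(\kappa)$ spot checks ever reveal a mistake.

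\emph{Case $r<8L$.} Let $R=\lfloor r/2\rfloor$ and $M=\lfloor2\alpha^{-1/R}\rfloor+1$. Skip Steps 2 and 3, and respond to a mistake by $\textsc{Update}(x)$. Since $(2/M)^R<\alpha$, Lemma~\ref{lem:perceptron} shows that at most $R-1$ blocks are completed. So the load is at most $2R\le r$, and we can take $k=RM=O(r\alpha^{-1/R})$. This is $O(\kappa)$ for $r\le L$. For $L<r<8L$ we have $\alpha^{-1/R}\le8$ and $\kappa\ge L/4$, so again $k=O(\kappa)$.

\emph{Case $r\ge8L$.} Let $\ell$ be the largest even integer that is at most $r/(2L)$, so that $\ell\ge\max\{4,r/(4L)\}$. Use $M=4$, $\tau=\alpha$ and the exact probe of order $\ell$ with $T=(\ell+1)^2$. Its gain is $\gamma\ge\frac23(\ell+1)^2\ge2\ell$. When a spot check reveals a mistake $x$, set
\[W\leftarrow WQ_{S,x}/\gamma\qquad\text{and}\qquad V\leftarrow0 .\]
Here $h$ is right on $S$ and wrong at $x$. By \eqref{eq:gain} and Lemma~\ref{lem:test}, the new $W$ is a weight, with mean at most $(\E W+\alpha)/\gamma\le\E W/\ell$. Since weights have mean at least $\alpha$, this happens at most $k=L/\log\ell=O(\kappa)$ times. For the same reason, at most $L$ blocks are completed. The load is therefore at most $2L+\ell L+\ell\le2\ell L\le r$. There are $O(L)$ rounds, so Steps 2 and 3 use $O(L\ell^2)=O(r^2)=O(1/\epsilon)$ golden queries in total.

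\emph{Stopping.} Let $N=\lceil40k/\epsilon\rceil$. Choose $t$ uniformly from $[N]$, and stop just before the $t$th spot check. The fraction of $U$ on which the current $h$ errs is the conditional probability that this check would reveal a mistake. Counting this fraction as zero if some estimate has failed, its expectation is at most $k/N\le\epsilon/40$. Give the estimates total failure probability $1/20$. By Markov's inequality, with probability at least $0.85$, $h$ errs on at most an $\epsilon/4$ fraction of $U$. Output any $f\in\F$ that differs from $h$ on at most an $\epsilon/4$ fraction of $U$. By the VC bound, $f$ has error at most $\epsilon$, with overall probability at least $0.8$.

\emph{Finding $f$.} This last step looks like agnostic learning, but the crowd supplies a short list of candidates. Let $M_0=\lfloor2/\alpha\rfloor+1$. At load $2$ and with failure probability $1/20$, compute estimates $\hat K(x,x')$ within $\alpha/(8M_0)$ of $\E[g(x)g(x')]$ for all $x,x'\in U$. For each sequence of fewer than $M_0$ pairs $(x_t,y_t)\in U\times\{\pm1\}$, list the labeling $x\mapsto\mathrm{sign}\sum_ty_t\hat K(x_t,x)$. The true labeling of $U$ is on this list. Indeed, start from the empty sequence and repeatedly append a misclassified point with its true label. These points are weak, so by Lemma~\ref{lem:perceptron} the process ends after fewer than $M_0$ steps. It therefore suffices to call $\OF$ on each listed labeling within $\epsilon/4$ of $h$. The list has size $|U|^{O(1/\alpha)}$.
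\end{proof}

For the lower bound, we hide several points at once. Call $k$ \emph{hideable} if for every $n\ge k$ there are distributions $P_I$ on $\{0,1\}^n$, indexed by the $k$-subsets $I\subseteq[n]$, such that $P_I(\one_I)\ge\alpha$ and all $P_I$ have the same marginals on every set of at most $r$ coordinates. If $k$ is hideable, then so is every $k'<k$: add $k-k'$ coordinates, put them in every $I$, and project them away. The next lemma is proved in Appendix~\ref{app:hide}.

\begin{lemma}\label{lem:hide}
There is a universal constant $C_*$ such that, for $r\ge2$, the positive integer $k$ is hideable in each of the following cases:

(a) $k=1$ and $\alpha\le\alpha_r$;

(b) $k\le r$ and $\alpha\le(k/(2er))^{2k}$;

(c) $k\ge r$ and $\alpha\le(r/(C_*k))^{\lfloor r/2\rfloor}$.
\end{lemma}

\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{thm:below}}]
We first find a hideable $k=\Omega(\kappa)$. The condition in (b) reads $2k\log(2er/k)\le L$, and its left side is increasing for $k\le r$.
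\begin{itemize}
\item If $r\le L$ and $\kappa\ge C_*r$, then $k=\lfloor\kappa/C_*\rfloor$ satisfies (c).
\item If $r\le L$ and $\kappa<C_*r$, then $k=\lfloor r/16\rfloor$ satisfies (b), since $(r/8)\log(32e)\le r\le L$.
\item If $r>L$, let $\rho=2r/L>2$. Then $k=\lfloor\kappa/32\rfloor$ satisfies (b), since $\frac{L}{16\log\rho}\log(32e\rho\log\rho)\le L$.
\end{itemize}
If the chosen $k$ is zero, use $k=1$ and (a). Then replace $k$ by $\min\{k,d\}$.

Let $\F$ consist of the functions on an infinite domain that are positive on at most $d$ points. Let $D$ be uniform on $n=\lfloor k/(4\epsilon)\rfloor$ points, let the target be positive on a uniformly random $k$-subset $I$ of them, and let the crowd be $P_I$. At load $r$ the crowd's answers can be simulated without knowing $I$, so we may assume that the learner asks only golden queries.

A successful output errs on at most $k/4$ of the $n$ points. It is therefore positive on at most $2k$ of them, including at least $3k/4$ points of $I$. So with at most $2k$ further golden queries, the learner has queried at least $\frac23\cdot\frac{3k}4=\frac k2$ points of $I$ in expectation. On the other hand, pad the queries to exactly $\min\{n,\Gamma+2k\}$ distinct points. By symmetry each of them lies in $I$ with probability $k/n$. Hence $(\Gamma+2k)k/n\ge k/2$, and $\Gamma\ge n/2-2k=\Omega(k/\epsilon)$ because $\epsilon\le1/90$.
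\end{proof}

For $r=1$ and $\alpha\le\frac12$, every $k$ is hideable, by mixing $\one_I$ equally with its complement. The same argument then gives $\Omega(d/\epsilon)$. So $2$ is the least load at which such a crowd helps in the worst case.

\appendix

\section{Remainder of the Proof of Theorem~\ref{thm:above}}\label{app:boost}

We follow the three-classifier boosting of \citet{Sch}, with the sequential filter of \citet{ABHM}. Algorithm 1 is always run with the parameters from the first part of the theorem. There are $O(1)$ failure events below, each of probability at most $\delta$, and we rescale $\delta$ at the end.

\paragraph{Phase 0.}
Run Algorithm 1, but replace $U$ at the start of every round by $\lceil(4/\epsilon)\ln(M/\delta)\rceil$ fresh points. There are still at most $M$ rounds. The set $\mathcal B=\{x:f^*(x)s(x)<\alpha/8\}$ is determined before the points of a round are drawn. If $D(\mathcal B)>\epsilon/4$, these points miss $\mathcal B$ with probability at most $\delta/M$. By Lemma~\ref{lem:certify}, they do miss it in the last round. So with probability $1-\delta$ the final score has $D(\mathcal B)\le\epsilon/4$.

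Fix this score. A \emph{vote} on $x$ is the sign of an estimate of $s(x)$ from $O(M^2/\alpha^2)$ fresh labelers at load $2$. For $x\notin\mathcal B$, votes are independent, and each equals $f^*(x)$ with probability at least $0.9$.

\paragraph{Phase 1.}
Draw a sample $S_1$ of $m_{\sqrt\epsilon,\delta}$ points, label it by Algorithm 1, and let $h_1=\OF(S_1)$. By the VC bound, every $f\in\F$ that is consistent with $S_1$ has error at most $\sqrt\epsilon$.

\paragraph{Phase 2.}
Draw $m=m_{\epsilon/4,\delta}$ points. On each point $x$, take votes one at a time. Discard $x$ as soon as a strict majority of its votes agree with $h_1(x)$. Keep it if this has not happened after $N=\lceil2\log(2/\epsilon)\rceil$ votes. Label the set $S_2$ of kept points by Algorithm 1, and let $h_2=\OF(S_1\cup S_2)$.

Let $x\notin\mathcal B$. If $h_1$ is wrong at $x$, then by the gambler's ruin formula $x$ is kept with probability at least $8/9$. If $h_1$ is right at $x$, then $x$ is kept with probability at most $(2\sqrt{0.9\cdot0.1})^N\le\epsilon$, and it receives at most $1/(0.9-0.1)$ votes in expectation. So a random point is kept with probability at most $3\sqrt\epsilon$, and receives at most $5/4+N(\sqrt\epsilon+\epsilon/4)=O(1)$ votes in expectation. By Chernoff bounds, the total number of votes is $O(m+N\log(2/\delta))=O(m)$, and $|S_2|=O(\sqrt\epsilon\,m+\log(2/\delta))=O(m_{\sqrt\epsilon,\delta})$.

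\paragraph{Phase 3.}
Draw $m$ more points, and let $S_3$ consist of those where $h_1\ne h_2$. Label $S_3$ by Algorithm 1, and let $h_3=\OF(S_3)$. Both $h_1$ and $h_2$ have error at most $\sqrt\epsilon$, so again $|S_3|=O(m_{\sqrt\epsilon,\delta})$. Output the majority of $h_1,h_2,h_3$.

\paragraph{Analysis.}
In Phase 2, view each sample as a point together with the bit that says whether it was kept. The events ``$x$ is kept and $f(x)\ne f^*(x)$'', for $f\in\F$, form a family of VC dimension at most $d$. The event for $h_2$ contains no sample, so it has probability at most $\epsilon/4$. Hence $h_1$ and $h_2$ are both wrong with probability at most $D(\mathcal B)+\frac98\cdot\frac\epsilon4$. In the same way, the event that $h_1\ne h_2$ and $h_3$ is wrong has probability at most $\epsilon/4$. The majority errs only in one of these two cases, so its error is less than $\epsilon$.

Golden queries occur only in the four runs of Algorithm 1. Adding the crowd labels of these runs to the $O_\alpha(m)$ labels spent on votes gives the stated bound. \qed

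\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Case (a) is given by the crowds $P_i$ of Section~\ref{sec:lower} with $\ell=r$ and $\sigma=1$. The other two cases use a common construction.

Let $J\subseteq(0,1]$ be a closed interval. Map it affinely onto $[-1,1]$, let $\xi$ be the image of $0$, and let $t_0,\dots,t_r\in J$ be the preimages of the extremal points of $\mathsf T_r$. Lagrange interpolation gives numbers $\lambda_j$ with $\varphi(0)=\sum_j\lambda_j\varphi(t_j)$ for all polynomials $\varphi$ of degree at most $r$. They alternate in sign because $0\notin J$. Therefore $\Lambda:=\sum_j|\lambda_j|=|\mathsf T_r(\xi)|$.

Write $\E_p$ for the expectation over $y\in\{0,1\}^k$ with independent bits of mean $p$. Suppose that $H$ satisfies
\begin{equation}\label{eq:H}
q(1,\dots,1)\le H\,\E_p\,q(y)
\end{equation}
for all $p\in J$ and all polynomials $q$ of degree at most $r$ that are nonnegative on $\{0,1\}^k$. \emph{We claim that $k$ is hideable whenever $\alpha\le1/(H\Lambda)$.}

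Let $Z=\{0,1\}^k\times\{0,t_0,\dots,t_r\}$. Let $\nu$ be the distribution on $Z$ that picks $p=t_j$ with probability $|\lambda_j|/\Lambda$, and then picks $y$ with independent bits of mean $p$. If a polynomial $Q(y,p)$ of total degree at most $r$ is nonnegative on $Z$, then
\[Q(\one,0)\le\sum_j|\lambda_j|\,Q(\one,t_j)\le H\Lambda\,\E_\nu Q .\]
So the functional $Q\mapsto\E_\nu Q-\alpha Q(\one,0)$ is nonnegative on all such $Q$. By Farkas' lemma, on polynomials of degree at most $r$ it is a nonnegative combination of evaluations at points of $Z$. Adding mass $\alpha$ at $(\one,0)$ gives a probability distribution $\nu'$ on $Z$ with $\nu'(\one,0)\ge\alpha$ and with the same moments as $\nu$ up to degree $r$.

To sample from $P_I$, draw $(y,p)\sim\nu'$, place $y$ on the coordinates in $I$, and fill the other coordinates with independent bits of mean $p$. Then $P_I(\one_I)\ge\alpha$. The product of any $m\le r$ distinct coordinates has mean $\E_\nu[p^m]$, whatever $I$ is. These means determine the marginals on at most $r$ coordinates, which proves the claim.

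\paragraph{Case (b).}
Let $\beta=k/(2r)\le\frac12$ and $J=[\beta^2,1]$. The all-ones string has probability at least $\beta^{2k}$, so \eqref{eq:H} holds with $H=\beta^{-2k}$. Here $|\xi|=(1+\beta^2)/(1-\beta^2)$, and
\[\Lambda\le\big(|\xi|+\sqrt{\xi^2-1}\big)^r=\Big(\frac{1+\beta}{1-\beta}\Big)^r\le e^{4\beta r}=e^{2k}.\]
Thus $H\Lambda\le(2er/k)^{2k}$.

\paragraph{Case (c).}
Let $J=[\frac14,\frac34]$, so that $|\xi|=2$ and $\Lambda\le4^r$. We use the following consequence of hypercontractivity \citep[Chapter~10]{OD}. There is a universal constant $C_0$ such that $(\E_p\,q^2)^{1/2}\le C_0^r\,\E_p|q|$ for all $p\in[\frac14,\frac34]$ and all $q$ of degree at most $r$.

Expand $q$ in the orthonormal basis of products of the functions $(y_i-p)/\sqrt{p(1-p)}$. At most $(ek/r)^r$ basis functions have degree at most $r$, and the square of each is at most $3^r$ at the all-ones string. By the Cauchy--Schwarz inequality, \eqref{eq:H} holds with $H=(3ek/r)^{r/2}C_0^r$. So $k$ is hideable whenever $\alpha\le(r/(C_1k))^{r/2}$, where $C_1=48eC_0^2$. This settles even $r$.

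For odd $r$, take the distributions for load $r-1$, and complement the entire string with probability $\frac12$. In the $\pm1$ encoding, all moments of odd degree become zero and those of even degree are unchanged. So the marginals on $r$ coordinates do not depend on $I$, and $\one_I$ keeps at least half of its mass. Hence $C_*=3C_1$ works for all $r\ge2$. \qed

\end{document}
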